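# Optimal decay rates for the two dimensional TCP/AQM fluid model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast feedback can stabilize the two dimensional TCP/AQM fluid model of Belamfedel Alaoui, Rojas, Hmamed and Tissir, with constant delays in the arguments. The linearized model has a conservation law that holds for every input. When the conserved quantity is nonzero, no input makes the state decay faster than $1/T$, where $T=t_1+t_2$. No linear time invariant controller of finite order with finitely many point delays does better than $T^{-1/2}$. Both bounds are attained: a constant gain gives $T^{-1/2}$, and an explicit gain scheduled on $(t_1,t_2)$ gives $1/T$, even when it varies within an arbitrarily short interval. The scheduled gain also gives the rate $1/T$ in the nonlinear model for small data. There this rate is optimal among bounds on state and input that are proportional to the size of the data.

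## 1. Introduction

Active Queue Management (AQM) regulates TCP sources by dropping or marking packets. Its design usually starts from a fluid model with one time variable, such as those of Misra et al. (2000) and Xu et al. (2015). Belamfedel Alaoui et al. (2022), cited below as [BRHT], give the source and the router separate time bases. They linearize the resulting two dimensional (2D) model as a Roesser system with delays. They then seek a stabilizing gain through a linear matrix inequality (LMI) based on the second order Bessel–Legendre inequality of Seuret and Gouaisbaut (2015).

A 2D system with a characteristic zero on the stability boundary can be asymptotically stable without being exponentially stable; see Knorn and Middleton (2013) and Bachelier et al. (2018). Bourget and McMillen (2026) characterize this situation for discrete systems. Decay rates are known when the critical dynamics reduce to a scalar symbol. Randles and Saloff-Coste (2015) show that normalized convolution powers on $\mathbb Z$ have sup norm of order $n^{-1/m}$ with $m\ge2$. Paunonen and Seifert (2017) obtain polynomial rates for chains with a scalar characteristic function. Each of these results concerns a given system. A bound over all controllers must allow zeros of any multiplicity and cancellation between their branches.

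**Motivation:** The two window equations of [BRHT] describe the same TCP mechanism from two places, so they vanish at the same operating points. We ask what this redundancy costs, and whether a higher order functional or a richer controller can remove the cost.

First, we reduce the linearized window equations to a form without parameters and find a conservation law. We then prove a Tauberian lemma for meromorphic double Laplace transforms, which needs no assumption on multiplicities. Finally, we construct controllers that meet the resulting bounds. For the linearized model and data with nonzero conserved quantity, the optimal orders are as follows.

| Controllers | Largest state beyond $t_1+t_2=T$ | Quadratic cost up to $T$ |
|---|---|---|
| Linear time invariant, finite order, point delays, bounded response | $T^{-1/2}$ | $T^{1/2}$ |
| Arbitrary | $T^{-1}$ | $\log T$ |

For the nonlinear model we prove local versions of both lower bounds on the state, and we attain the second one.

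**Notation:** Let $\Omega=[0,\infty)^2$, $|t|=|t_1|+|t_2|$, $\langle t\rangle=1+|t|$ and $\Omega_T=\{t\in\Omega:|t|\le T\}$. We write $\partial_i=\partial/\partial t_i$ and $Sf(t_1,t_2)=f(t_1,t_2-1)$. For a function $f$ on $\Omega$,
$$\rho_f(T)=\operatorname*{ess\,sup}_{\Omega\setminus\Omega_T}|f|,\qquad J_f(T)=\int_{\Omega_T}|f|^2,\qquad \hat f(s)=\int_\Omega e^{-s\cdot t}f(t)\,dt .$$
The set $\Pi\subset\mathbb C^2$ is the product of the open right half planes, and $*$ is convolution on $\mathbb R^2$. Positive constants $c,C$ may change from line to line.

## 2. The two dimensional fluid model

### 2.1 Congestion window and queue dynamics

Let $W^h,W^v$ be the windows, $q^h,q^v$ the queues, and $p$ the drop probability ($p^v$ in [BRHT]). Let $N$ be the load, $\lambda$ the window distribution parameter, $\mathcal C$ the capacity, $T_p$ the propagation delay, and $R^j=q^j/\mathcal C+T_p$. With $p_\tau=p(t_1,t_2-\tau_2)$, the model with packet dropping (ECN OFF) is
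$$
\begin{aligned}
\partial_1W^h&=\frac{W^h}{R^h}(t_1-\tau_1,t_2)\,F(W^h,p_\tau),&\qquad \partial_1q^h&=\frac{NW^h(1-p_\tau)}{R^h}-\mathcal C,\\
\partial_2W^v&=\frac{W^h}{R^v}\,F(W^h,p),& \partial_2q^v&=\frac{NW^v(1-p)}{R^v}-\mathcal C,
\end{aligned}\tag{1}
$$
where
$$F(W,p)=g(W)(1-p)-\frac{\lambda Wp}{2N}.$$
Here $g=1$ in Scenario A (slow start) and $g=N/W$ in Scenario B (congestion avoidance). The delays $\tau_1,\tau_2>0$ in the arguments are constant, as in the control problems of [BRHT].

**Remark 1.** In Scenario B, the vertical window equation printed in [BRHT] has an extra factor $W^h$ in its increase term. With that factor, the steady state given there is an equilibrium only if $W^h=1$. We use the form consistent with that steady state. Scenario A needs no such change.

### 2.2 Steady state and normal form

Fix an equilibrium, marked by the subscript $0$, with positive windows and queues and $0<p_0<1$. Factor
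$$F(W,p)=\Gamma(W)\big(p_*(W)-p\big),\qquad \Gamma=g+\frac{\lambda W}{2N},\qquad p_*=\frac g\Gamma .$$
In both scenarios $p_*'<0$. We may therefore use the local coordinates
$$u=p_0-p,\quad h=p_0-p_*(W^h),\quad v=-c_0(W^v-W_0^v),\quad y^j=q^j-q^j_0,$$
and we put $x=(h,y^h,v,y^v)$. Measure $t_2$ in units of $\tau_2$. For a suitable unit of $t_1$ and a suitable $c_0>0$, system (1) becomes exactly
$$
\begin{aligned}
\partial_1h&=\alpha\,(Su-h),&\qquad \partial_1y^h&=-a_1y^h+b_1h+b_2Su,\\
\partial_2v&=\beta\,(h-u),& \partial_2y^v&=-a_2y^v+b_3v+b_4u,
\end{aligned}\tag{2}
$$
with $\alpha(0)=\beta(0)=1$. The coefficients are smooth functions, near $0$, of the vector $Z(t)$ formed by $x$, $u$, $Su$ and the horizontally delayed values of $h,y^h$. The form of the queue equations follows from Taylor's formula. We have $a_i(0)>0$ because each arrival rate in (1) has a negative derivative with respect to its queue.

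### 2.3 Linearized model

The linearized model $(\mathcal L)$ is (2) with the coefficients frozen at $Z=0$. Its window equations are
$$\partial_1h=Su-h,\qquad \partial_2v=h-u. \tag{3}$$

The *data* $\phi$ consist of the horizontal states on $t_1=0$, the vertical states on $t_2=0$, and all values outside $\Omega$ needed by delayed terms. As in [BRHT], they are bounded and compactly supported. Solutions are understood in integrated form. Define
$$\|\phi\|=\sup_t\,\langle t\rangle^{5/2}|\phi(t)|$$
and the *mass*
$$M=\int_0^\infty h(0,t_2)\,dt_2+\int_0^\infty v(t_1,0)\,dt_1+\int_0^\infty\!\!\int_{-1}^0u\,dt_2\,dt_1 .$$

### 2.4 Problem definition

An *LTI controller* has a state $\zeta=(\zeta^h,\zeta^v)$ of any finite dimension and obeys
$$\big(\partial_1\zeta^h,\ \partial_2\zeta^v,\ u\big)(t)=\sum_jK_j\,(x,\zeta)(t-d_j), \tag{4}$$
with finitely many constant matrices $K_j$ and delays $d_j\in\Omega$. This class contains the feedback $u=Kx$ of [BRHT].

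**Problem 1:** Find lower bounds on $\rho_x$ and $J_x$ over all inputs, and over all controllers (4).

**Problem 2:** Design feedback laws that attain these bounds.

The bound for LTI controllers rests on the next lemma, proved in Appendix A.

**Lemma 1.** *Let $f:\Omega\to\mathbb C$ be bounded and measurable. Suppose that $\hat f$ extends from $\Pi$ to a meromorphic function near $0$, and that $\limsup_{\sigma\downarrow0}\sigma|\hat f(\sigma,\sigma)|>0$. Then $\rho_f(T)\ge cT^{-1/2}$ and $J_f(T)\ge cT^{1/2}$ for all large $T$.*

## 3. Limits on the decay rate and feedback synthesis

### 3.1 Lower bounds

The first result allows inputs of any size, including noncausal ones.

**Theorem 1.** *Given data with $M\ne0$, there is $T_0$ such that, for every locally integrable input, the solution of $(\mathcal L)$ satisfies*
$$\rho_x(T)\ge\frac{|M|}{3(T+1)},\qquad J_x(T)\ge\frac{M^2}{6}\log\frac T{T_0}\qquad(T\ge T_0).$$

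**Proof.** Choose $T_0>1$ so that the data vanish for $|t|\ge T_0-1$. Integrate the first equation of (3) over $\Omega_T$ and the second over $\Omega_{T-1}$, and add. The integrals of $u$ over $\Omega_{T-1}$ cancel. For almost every $T\ge T_0$ this leaves
$$\int_0^Th(T-r,r)\,dr+\int_0^{T-1}v(r,T-1-r)\,dr+\int_{\Omega_T\setminus\Omega_{T-1}}h=M. \tag{5}$$
The three domains have total measure at most $3T$ and lie in $|t|\ge T-1$. This gives the first bound.

By Cauchy–Schwarz, the corresponding three integrals of squares sum to at least $M^2/(3T)$. Integrating from $T_0$ to $T$ gives $2J_x(T)\ge(M^2/3)\log(T/T_0)$. $\square$

Time invariance costs a further factor $T^{1/2}$ in the decay rate.

**Theorem 2.** *Close $(\mathcal L)$ with any controller (4), and take data with $M\neq0$. Then either $x$ is unbounded, or $\rho_x(T)\ge cT^{-1/2}$ and $J_x(T)\ge cT^{1/2}$ for all large $T$.*

**Proof.** The closed loop state $X=(x,\zeta)$ grows at most exponentially. For large $\operatorname{Re}s_1$ and $\operatorname{Re}s_2$ we therefore have $\Delta(s)\hat X(s)=b(s)$. Here $b$ is entire, because the data have compact support. After reordering the states, $\Delta$ is $\operatorname{diag}(s_1I,s_2I)$ minus a finite sum of terms $Ae^{-s\cdot d}$ with $d\in\Omega$. Thus $\det\Delta\not\equiv0$, and $\hat x$ extends meromorphically to $\mathbb C^2$.

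Suppose that $x$ is bounded. By analytic continuation, the extension equals the Laplace integral on all of $\Pi$. Transforming (3) and eliminating $\hat u$ gives
$$(s_1+1-e^{-s_2})\,\hat h+s_2e^{-s_2}\,\hat v=b_0(s),$$
where $b_0$ is entire and $b_0(0)=M$. Hence
$$2\sigma|\hat h(\sigma,\sigma)|+\sigma|\hat v(\sigma,\sigma)|\ge|M|-o(1)\qquad(\sigma\downarrow0).$$
Lemma 1 applies to $h$ or to $v$. $\square$

**Corollary 1.** *Fix data $\phi$ with $M\ne0$ and a nonincreasing $\vartheta:[0,\infty)\to(0,\infty)$. Suppose that, for all small $\varepsilon>0$, the nonlinear model (2) with data $\varepsilon\phi$ has a solution satisfying*
$$|x(t)|+|u(t)|\le\varepsilon\,\vartheta(|t|)\qquad\text{on }\Omega.$$
*Then $\vartheta(T)\ge|M|/(3(T+1))$ for large $T$. If the inputs come from one controller (4), then $\vartheta(T)\ge cT^{-1/2}$ for large $T$.*

**Proof.** The pair $(x,u)/\varepsilon$ solves $(\mathcal L)$ up to a uniform error $O(\varepsilon)$. It thus satisfies (5) up to $O(\varepsilon T^2)$, and the first claim follows as $\varepsilon\to0$.

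Under (4), Gronwall's inequality shows that $x/\varepsilon$ converges on bounded sets to the linear closed loop solution. That solution is then bounded by $\vartheta(|t|)$, and Theorem 2 applies. $\square$

**Remark 2.** Under any feedback $u=Kx$, a constant solution of $(\mathcal L)$ must satisfy only four homogeneous equations in five unknowns, since both equations in (3) reduce to $h=u$. So a constant solution with $x\ne0$ exists. Along it, every time invariant Lyapunov–Krasovskii functional has zero divergence. The strict form of the synthesis LMI of [BRHT] is therefore infeasible for this plant at every Bessel–Legendre order.

The numerical matrices printed in [BRHT] are not the Jacobian of (1). For example, they let $p^h$ act on the queue, although $p^h$ occurs in none of the nonlinear equations. We make no claim about those matrices.

**Remark 3.** The argument applies to any Roesser plant with finitely many point delays. Write its transformed equations as $D(s)\hat x-B(s)\hat u=b(s)$. Suppose a row $\ell$ annihilates $D(s^0)$ and $B(s^0)$ at some $s^0\in(i\mathbb R)^2$, and take data with $\ell b(s^0)\neq0$. Both $\ell D$ and $\ell B$ are $O(|s-s^0|)$. If a controller (4) keeps $(x,u)$ bounded, Lemma 1 applies to a component of $e^{-s^0\cdot t}(x,u)$. Hence $\rho_{(x,u)}(T)\ge cT^{-1/2}$.

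### 3.2 Feedback control synthesis

The next result shows that both orders are attained by feeding back the vertical window alone.

**Theorem 3.**

*(i) For every $k>0$, the solutions of $(\mathcal L)$ with $u=kv$ satisfy*
$$|x(t)|+|u(t)|\le C\|\phi\|\langle t\rangle^{-1/2},\qquad J_x(T)\le C\|\phi\|^2(1+T)^{1/2}.$$

*(ii) For every $0<k_-<k_+$, formula (10) below defines a smooth gain $\kappa:\Omega\to[k_-,k_+]$ such that the solutions of $(\mathcal L)$ with $u=\kappa(t)v$ satisfy*
$$|x(t)|+|u(t)|\le C\|\phi\|\langle t\rangle^{-1},\qquad J_x(T)\le C\|\phi\|^2\log(2+T).$$

*(iii) There is $\varepsilon_0>0$ such that, if $\|\phi\|\le\varepsilon_0$, the nonlinear model (2) with $u=\kappa(t)v$ has a solution on all of $\Omega$ that satisfies the bounds in (ii).*

*The gain $\kappa$ and the constants $C,\varepsilon_0$ do not depend on the data.*

A constant gain $k$ carries the mass along the ray $t_2=(1+1/k)t_1$, in a packet of width about $T^{1/2}$. Averaging these packets over $k$ spreads the mass over a sector of width about $T$. The gain $\kappa$ reproduces this average with a single feedback law. The device is borrowed from probability, where it appears in the representation of Pólya's urn as a mixture of coin tossings and in the mimicking theorem of Gyöngy (1986).

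Let $\pi_n(r)=e^{-r}r^n/n!$ for $r\ge0$ and $\pi_n(r)=0$ for $r<0$. Set
$$G_k(t)=\sum_{n\ge0}\pi_n(t_1)\,\pi_n\big(k(t_2-n)\big).$$
Summing a geometric series gives $\hat G_k=1/\big((s_1+1)(s_2+k)-ke^{-s_2}\big)$. Thus $G_k$ is a fundamental solution of $(\partial_1+1)(\partial_2+k)-kS$. Let $\mu$ be the uniform probability measure on $[k_-,k_+]$, and put $G^{(j)}=\int k^jG_k\,d\mu(k)$ for $j=0,1$.

**Lemma 2.** *For $t_1\ge0$ we have $\int_0^\infty G_k\,dt_2=1/k$. In the interior of $\Omega$, $G^{(j)}$ is Lipschitz in $t_2$, and*
$$G_k\le C\langle t\rangle^{-1/2},\qquad G^{(j)}\le C\langle t\rangle^{-1},\qquad|\partial_2G^{(j)}|\le C\langle t\rangle^{-3/2}\ \text{ a.e.}$$

**Proof.** The integral follows from $\int\pi_n=1$ and $\sum_n\pi_n(t_1)=1$. The function $\pi_n(r)$ is largest in $r$ at $r=n$, and largest in $n$ at $n=\lfloor r\rfloor$. Stirling's formula therefore gives
$$\pi_n(r)\le C(1+n+r)^{-1/2}. \tag{6}$$

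For $r>0$ put $A_n(r)=\int k^j\pi_n(kr)\,d\mu(k)$. Both $A_0$ and $A_0'$ decay exponentially. For $n\ge1$ we have $A_n(0+)=0$ and
$$(n+r)\,\pi_n(kr)=r\big(k\pi_{n-1}(kr)+\pi_n(kr)\big). \tag{7}$$
Integrating (7) in $k$ gives $A_n(r)\le C/(n+r)$. Next, $r\partial_r\pi_n(kr)=k\partial_k\pi_n(kr)$. Integration by parts in $k$, followed by (7) and (6), gives
$$|A_n'(r)|\le\frac Cr\max_{k_-\le k\le k_+}\pi_n(kr)\le C(n+r)^{-3/2}.$$

Now take $r=t_2-n$. The three quantities in the lemma are bounded by constant multiples of
$$\sum_{n\le t_2}\pi_n(t_1)(1+t_2)^{-\gamma},\qquad\gamma=\tfrac12,\ 1,\ \tfrac32,$$
respectively. This sum is at most $(1+t_2)^{-\gamma}$. By Jensen's inequality it is also at most
$$\Big(\sum_n\frac{\pi_n(t_1)}{(1+n)^2}\Big)^{\gamma/2}\le\Big(\frac2{t_1^2}\Big)^{\gamma/2},$$
because $\pi_n(t_1)/(1+n)^2\le2\pi_{n+2}(t_1)/t_1^2$. Together these give $C\langle t\rangle^{-\gamma}$. $\square$

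**Proof of Theorem 3.** We use the following convolution estimate. If $f_1,f_2$ are supported in fixed translates of $\Omega$ and $0<\gamma<2$, then
$$f_1=O(\langle t\rangle^{-\gamma}),\quad f_2=O(\langle t\rangle^{-5/2})\quad\Longrightarrow\quad f_1*f_2=O(\langle t\rangle^{-\gamma}). \tag{8}$$
Indeed, where the argument of $f_1$ has norm at least $|t|/2$, use $f_2\in L^1$. The remaining region contributes $O(\langle t\rangle^{-5/2}\langle t\rangle^{2-\gamma})$.

*Step 1: comparison functions.* For part (i), read $k_-=k$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Put
$$w(t)=\chi(t_1)\chi(t_2)(L+t_1+t_2)^{-5/2},\qquad L=6+\frac5{\min(1,k_-)}.$$
Then $\partial_iw\ge-\frac12\min(1,k_-)\,w$. Define
$$V_k=G_k*(2w+\partial_1w),\qquad H_k=G_k*(\partial_2w+kw+kSw),\qquad U_k=kV_k.$$
Both expressions in parentheses are at least $cw$ and are $O(\langle t\rangle^{-5/2})$. Since $G_k\ge e^{-1-k}$ on $[0,1]^2$, the smooth functions $H_k,V_k,U_k$ are at least $c\langle t\rangle^{-5/2}$ on $[-1,\infty)^2$.

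The fundamental solution property gives
$$G_k*\big((\partial_1+1)(\partial_2+k)w\big)=w+G_k*(kSw).$$
Hence $(\partial_1+1)H_k=w+SU_k$ and $(\partial_2+k)V_k=w+H_k$. In other words, $(H_k,V_k,U_k)$ solves
$$\partial_1H=SU-H+w,\qquad\partial_2V=H-U+w. \tag{9}$$
These equations do not contain $k$, so the averages $(H,V,U)=\int(H_k,V_k,U_k)\,d\mu$ solve them too. Define
$$\kappa=\frac UV=\frac{\int kV_k\,d\mu}{\int V_k\,d\mu}\in[k_-,k_+]. \tag{10}$$

Lemma 2 and (8) give $H,V,U=O(\langle t\rangle^{-1})$ and $\partial_2V,\partial_2U=O(\langle t\rangle^{-3/2})$. In the derivative bounds, the jump of $G^{(j)}$ across $t_2=0$ is a multiple of $e^{-t_1}$ and contributes only $O(\langle t\rangle^{-5/2})$. It follows that
$$H-U=\partial_2V-w\qquad\text{and}\qquad SU-H=(SU-U)-(H-U)$$
are both $O(\langle t\rangle^{-3/2})$. So there is $\delta\in(0,\frac12]$ with
$$\delta\langle t\rangle^{-1}\big(|SU-H|+|H-U|\big)\le w\qquad\text{on }\Omega. \tag{11}$$

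*Step 2: comparison.* Consider (2) with $u=\kappa v$, where the coefficients are any bounded measurable functions of $t$ such that
$$|\alpha-1|,\ |\beta-1|\le\delta\langle t\rangle^{-1},\qquad a_i\ge c>0. \tag{12}$$
Take $\Lambda=C\|\phi\|$ large enough that $\Lambda H,\Lambda V,\Lambda U$ dominate the absolute values of the data for $h,v,u$ used in (2). For either sign, put $(e^h,e^v,e^u)=\Lambda(H,V,U)\pm(h,v,u)$. By (9), (11) and (12),
$$
\begin{aligned}
\partial_1e^h+\alpha e^h-\alpha Se^u&=\Lambda\big[w-(\alpha-1)(SU-H)\big]\ge0,\\
\partial_2e^v+\beta\kappa e^v-\beta e^h&=\Lambda\big[w-(\beta-1)(H-U)\big]\ge0.
\end{aligned}
$$
Variation of constants shows that the negative parts satisfy
$$e^h_-(t)\le C\int_0^{t_1}Se^u_-(r,t_2)\,dr,\qquad e^v_-(t)\le C\int_0^{t_2}e^h_-(t_1,r)\,dr.$$
Here $e^u_-=\kappa e^v_-$ on $\Omega$, and $e^u_-=0$ for $-1\le t_2<0$. Iterating these Volterra inequalities on a bounded rectangle shows that the negative parts vanish. Thus
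$$|h|\le\Lambda H,\qquad|v|\le\Lambda V,\qquad|u|\le\Lambda U.$$
For the horizontal queue we obtain
$$|y^h(t)|\le C\|\phi\|\langle t\rangle^{-5/2}+C\Lambda\int_0^{t_1}e^{-c(t_1-r)}(H+SU)(r,t_2)\,dr, \tag{13}$$
and the vertical queue is treated in the same way. Hence $|x|+|u|\le C\|\phi\|\langle t\rangle^{-1}$. Squaring and integrating gives the bound on $J_x$. The coefficients of $(\mathcal L)$ satisfy (12), so (ii) is proved.

*Step 3: constant gain.* For $\alpha=\beta=1$, Step 2 does not need (11). It therefore applies with $k$ and $(H_k,V_k,U_k)$ in place of $\kappa$ and $(H,V,U)$. Together with (13), it gives
$$|x|+|u|\le C\|\phi\|\big(G_k*f+\langle t\rangle^{-5/2}\big)$$
for a nonnegative $f=O(\langle t\rangle^{-5/2})$ supported in $[-3,\infty)^2$. The pointwise bound in (i) follows from (8). By Lemma 2,
$$J_{G_k}(T)\le\frac Ck\int_0^T(1+t_1)^{-1/2}\,dt_1\le CT^{1/2}.$$
Minkowski's inequality gives $J_{G_k*f}(T)\le\|f\|_{L^1}^2J_{G_k}(T+6)$, which completes (i).

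*Step 4: the nonlinear model.* In the coefficients of (2), replace $Z(t)$ by its radial projection onto the ball of radius $\delta'\langle t\rangle^{-1}$. Choose $\delta'$ so small that (12) holds. The modified right-hand side is globally Lipschitz in $Z$, so Picard iteration gives a unique locally bounded solution on $\Omega$.

Step 2 applies to this solution and yields $|Z(t)|\le C\|\phi\|\langle t\rangle^{-1}$. If $\|\phi\|\le\delta'/C$, the projection never acts, and the solution solves (2) itself. This proves (iii). $\square$

## 4. The two traffic scenarios

We now express the feedback in the original units, taking $\tau_1=R^h_0$ and $\tau_2=R^v_0$. The conditions $\alpha(0)=\beta(0)=1$ give $c_0=1/(\Gamma(W_0^h)W_0^h)$ and the horizontal rate $\omega_1=-p_*'(W_0^h)\Gamma(W_0^h)W_0^h/\tau_1$. The control law is
$$p=p_0+c_0\,\kappa(\omega_1t_1,\ t_2/\tau_2)\,(W^v-W_0^v),$$
with the following constants.

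- Scenario A: $c_0=p_0/W_0^h$ and $\omega_1=(1-p_0)/\tau_1$.
- Scenario B: $c_0=p_0/N$ and $\omega_1=2N(1-p_0)/(W_0^h\tau_1)$.

One function $\kappa$ thus serves every load, capacity and delay, although $C$ and $\varepsilon_0$ depend on the equilibrium. For sufficiently small data, $p$ stays in $(0,1)$ and the windows and queues stay positive.

## 5. Conclusion

The linearized 2D TCP/AQM model can be stabilized asymptotically, but no input stabilizes it exponentially. Among controllers (4), a single constant gain already has the optimal rate $T^{-1/2}$, so more controller states or higher order functionals cannot improve the exponent. An arbitrarily small scheduled variation of that gain improves the rate to $1/T$, which no input can beat. The same schedule works locally in the nonlinear model.

These statements concern decay over the whole quadrant of the two time bases. We have not shown that a constant gain attains $T^{-1/2}$ in the nonlinear model, and we have not treated queue dependent delays in the arguments.

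## Appendix A. Proof of Lemma 1

The facts about the denominator in Steps 1 and 2 are known for stable polynomials. They follow from the homogeneous expansion and Puiseux factorization theorems in Bickel et al. (2021), the first of which goes back to Atiyah, Bott and Gårding. We give direct proofs for holomorphic germs. Steps 3 and 4 turn them into a bound on $f$.

*Step 1: choice of a direction.* Write $\hat f=P/Q$ with holomorphic germs that are coprime at $0$. Coprime germs remain coprime at all nearby points (Griffiths and Harris, 1978, Section 0.1). Since $\hat f$ is holomorphic on $\Pi$, the function $Q$ has no zero in $\Pi$ near $0$.

Let $Q_*$ and $P_*$ be the lowest homogeneous parts, of degrees $d$ and $d'$. Hurwitz's theorem, applied to $\varepsilon^{-d}Q(\varepsilon s)$, shows that $Q_*$ has no zero in $\Pi$. The ratio $s_1/s_2$ takes every value outside $(-\infty,0]$ on $\Pi$. Each linear factor of $Q_*$ is therefore proportional to $\gamma s_1+(1-\gamma)s_2$ for some $\gamma\in[0,1]$.

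In particular $Q_*(1,1)\ne0$, so $\hat f(\sigma,\sigma)=O(\sigma^{d'-d})$. The hypothesis forces $d'\le d-1$. Some linear factor of $Q_*$ thus has multiplicity $m$ in $Q_*$ and multiplicity $m'\le m-1$ in $P_*$. With its value of $\gamma$, put
$$\eta=\gamma s_1+(1-\gamma)s_2,\quad\xi=s_1-s_2,\quad r=t_1+t_2,\quad z=(1-\gamma)t_1-\gamma t_2.$$
Then $s\cdot t=\eta r+\xi z$ and $dt=dr\,dz$. If $\xi$ is imaginary, then $\operatorname{Re}s_1=\operatorname{Re}s_2=\operatorname{Re}\eta$. From now on we regard $P,Q,\hat f$ as functions of $(\eta,\xi)$.

*Step 2: parabolic scaling of the denominator.* For $\theta\in(1,2]$, give $\eta^j\xi^l$ the weight $\theta j+l$. Let $Q_\theta$ be the sum of the terms of $Q$ of least weight. Hurwitz's theorem, applied to $Q(\varepsilon^\theta\eta,i\varepsilon\nu)$ divided by the leading power of $\varepsilon$, gives
$$Q_\theta(\eta,i\nu)\neq0\qquad(\operatorname{Re}\eta>0,\ \nu\in\mathbb R\setminus\{0\}). \tag{14}$$

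The monomial $\eta^m\xi^{d-m}$ occurs in $Q$. The weight of another monomial $\eta^j\xi^l$ of $Q$ exceeds its weight by
$$(j+l-d)-(\theta-1)(m-j).$$
This is positive for $1<\theta<1+1/m$, because $j+l\ge d$, and $j\ge m$ when $j+l=d$.

Suppose the excess were negative for some monomial at $\theta=2$. Take the least $\theta\in(1,2)$ at which it vanishes for some monomial. Then $Q_\theta$ has at least two terms, so $Q_\theta(\eta_0,i)=0$ for some $\eta_0\neq0$. Weighted homogeneity gives
$$Q_\theta\big(e^{i\pi\theta n}\eta_0,\ (-1)^ni\big)=0\qquad(n\in\mathbb Z).$$
The points $e^{i\pi\theta n}\eta_0$ rotate in steps of angle $(2-\theta)\pi\in(0,\pi)$. One of them therefore lies in the open right half plane, contradicting (14).

Thus $Q_2$ has weight $d+m$. It has degree $m$ in $\eta$, and its leading term is a nonzero multiple of $\eta^m\xi^{d-m}$. Factoring in $\eta$ and using (14) gives
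$$|Q_2(1+i\omega,i\nu)|\ge c\qquad(\omega\in\mathbb R,\ 1\le\nu\le2). \tag{15}$$

*Step 3: the numerator does not cancel the singularity.* Let $P_2$ be the part of $P$ of least weight for $\theta=2$, and call that weight $d''$. Since $\eta^{m'}\xi^{d'-m'}$ occurs in $P$, we have $d''\le d'+m'$. Hence
$$n_0:=d+m-d''\ge2.$$
Every monomial $\eta^j\xi^l$ of $P_2$ has $j=d''-(j+l)\le m'<m$. So $P_2/Q_2$ is nonzero and strictly proper in $\eta$.

For $1\le\nu\le2$, the function $(P_2/Q_2)(\cdot,i\nu)$ is therefore the Laplace transform of an exponential polynomial $E(\cdot,\nu)$ of at most polynomial growth. The function $E$ is jointly continuous, analytic in $r$, and not identically zero. We can choose $\psi_1,\psi_2\in C_c^\infty(1,2)$ with
$$I:=\iint E(r,\nu)\,\psi_1(r)\,\psi_2(\nu)\,dr\,d\nu\ne0.$$

*Step 4: a test function.* Define Schwartz functions $\Psi_1,\Psi_2$ by
$$\psi_1(r)=\int\Psi_1(\omega)e^{-(1+i\omega)r}\,d\omega,\qquad\Psi_2(z)=\int\psi_2(\nu)e^{-i\nu z}\,d\nu.$$
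By Fubini's theorem,
$$I_\varepsilon:=\int_\Omega f(t)\,\psi_1(\varepsilon^2r)\,\Psi_2(\varepsilon z)\,dt=\iint\hat f\big(\varepsilon^2(1+i\omega),i\varepsilon\nu\big)\Psi_1(\omega)\psi_2(\nu)\,d\omega\,d\nu.$$
In the last integral $|\hat f|\le\|f\|_\infty\varepsilon^{-4}$. The range $|\omega|>\varepsilon^{-1/(d+m+1)}$ therefore contributes less than any power of $\varepsilon$.

On the remaining range, use the Taylor bound
$$Q-Q_2=O\big((|\eta|^{1/2}+|\xi|)^{d+m+1}\big)$$
and its analogue for $P$. They give, uniformly,
$$\varepsilon^{n_0}\hat f\big(\varepsilon^2(1+i\omega),i\varepsilon\nu\big)=\frac{P_2(1+i\omega,i\nu)+O(\varepsilon^{1/2})}{Q_2(1+i\omega,i\nu)+O(\varepsilon^{1/2})}.$$
By (15) and dominated convergence, $\varepsilon^{n_0}I_\varepsilon\to I$. Hence $|I_\varepsilon|\ge c\varepsilon^{-2}$ for all small $\varepsilon$.

The test function $\psi_1(\varepsilon^2r)\Psi_2(\varepsilon z)$ is supported in $\varepsilon^{-2}<r<2\varepsilon^{-2}$. Its $L^1$ norm is $O(\varepsilon^{-3})$ and its $L^2$ norm is $O(\varepsilon^{-3/2})$. Hölder's inequality now gives
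$$\rho_f(\varepsilon^{-2})\ge c\,\varepsilon,\qquad J_f(2\varepsilon^{-2})\ge c\,\varepsilon^{-1}$$
for all small $\varepsilon$, which proves the lemma. $\square$
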